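\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}_2}
\newcommand{\bC}{\hat{\mathbb{C}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathrm{Error}}
\newcommand{\del}{\backslash}

\begin{document}

\title{\bf LOCO Inference for Arbitrary Learners:\\ $N$ Training Labels Are Worth $N^{1/4}$ Test Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leave-one-covariate-out (LOCO) inference quantifies how much a feature contributes to a trained model. Gan, Zheng and Allen showed that, for minipatch ensembles, the $N$ training observations can double as a test set of size $N$. We determine how much of this survives when the learner is arbitrary. Consider regression with a known covariate distribution, and suppose that the responses contain some noise or that the sample size is Poisson. In units of the distance between the full and reduced models, the minimax half-width of a distribution-free LOCO interval is of order $N^{-1/8}$. The training set is therefore worth $N^{1/4}$ test labels. We also find the exact order of the dependence on the noise level, the number of features examined and the size of any held-out sample. The main result is the lower bound, which applies to procedures that know the learner completely. It rests on a system of exponentially many overlapping codes that keeps the importance of a feature unidentifiable throughout a long range of sample sizes.
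\end{abstract}

\section{Introduction}\label{sec:intro}

A model is often audited after it has been trained on all the labeled data available. The auditor may be able to rerun the training algorithm and may have plenty of unlabeled inputs, but cannot replace the model by one that is easier to analyze. One basic question is whether a given feature improves this model's predictions. The leave-one-covariate-out (LOCO) score of \citet{lei} answers it by comparing the model's test error with that of a model trained without the feature.

The original LOCO intervals need a held-out sample \citep{lei,rinaldo}. \citet{gan} removed this need for minipatch ensembles, which average models trained on random subsets of rows and columns. Their LOCO-MP intervals have the $N^{-1/2}$ width that a fresh test set of size $N$ would give, and \citet{cheng} extended the method to adaptive feature sampling. Both results depend on the stability of the ensemble, as does the underlying theory for cross-validation \citep{bayle}. This leaves open what can be achieved without data splitting when the learner itself is unrestricted.

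Earlier work on unrestricted learners is largely negative. \citet{gastparA,gastparB} showed that the test error of some algorithms cannot be estimated from their training data even to constant accuracy. Their parity example, a version of which appears in \citet{elder}, is noiseless and tuned to one sample size: a few more observations remove the ambiguity. \citet{feldmanA} give a general framework for such estimation problems. \citet{feldmanB} use sample amplification to build estimators for arbitrary rules, with bounds that depend on the size of the domain. \citet{luo} prove hardness for a different target, the average performance of an algorithm, and \citet{wainwright} obtains upper bounds on prediction error from black-box refits. These results do not identify the optimal accuracy on an unrestricted domain once the data are noisy or the sample size is not exactly fixed.

\paragraph{Contribution and Organization} We determine this accuracy up to a constant depending only on the confidence level. With $J$ features under examination and noise level $\gamma$, the $N$ training labels are worth
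\[
\sqrt{\log (2J)}\;(\gamma N)^{1/4}
\]
test labels (Theorem~\ref{thm:main}). A matching statement holds for random sample sizes, with no noise assumption. Section~\ref{sec:methods} sets up the problem and describes a refitting procedure that attains the rate. That procedure is assembled from known ideas. Our main contribution is the lower bound in Section~\ref{sec:theory}, which shows that no procedure does better, however often it reuses the data. The natural extension of the parity example, with independent problems on disjoint regions, reaches only $N^{-1/6}$, so a different construction is needed to reach $N^{-1/8}$. Section~\ref{sec:disc} discusses the limits of the result, and Appendix~\ref{sec:proof} contains all proofs.

\section{LOCO Inference for Arbitrary Learners}\label{sec:methods}

\paragraph{Background: LOCO feature importance.} The training data $Z_i=(X_i,Y_i)$, $i\le N$, are i.i.d.\ from $\cP$, with $X_i\in\bR^M$ and $M\ge2$. A \emph{learner} is any measurable rule that maps a data set, of any size and on any subset of the features, to a predictor. It may be randomized, with fresh randomness in each run. A \emph{fit} consists of the full model $\mu$ and the reduced models $\mu_{\del1},\dots,\mu_{\del J}$, where $1\le J\le M$ and $\mu_{\del j}$ is trained without feature $j$. The targets are
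\[
\Delta_j=\bE\big[\err(Y,\mu_{\del j}(X_{\del j}))-\err(Y,\mu(X))\,\big|\,\mu,\mu_{\del j}\big],\qquad j\le J,
\]
where the models are trained on all $N$ observations and $(X,Y)$ is a new draw from $\cP$.

\paragraph{What a procedure may use.} A \emph{procedure} sees the training data, the fit and $h\ge0$ further labeled observations that the learner never saw. The case of no data splitting is $h=0$. The procedure also knows the learner and the covariate distribution $\cP_X$, which amounts to having unlimited unlabeled data. As in \citet{gan}, coverage is marginal: the probability is over both the intervals and their random targets.

\begin{assumption}[Error function]\label{as:err}
There are real functions $a,c$ and maps $\phi,\psi$ into a separable Hilbert space such that $\err(y,t)=a(y)+c(t)+\langle\phi(y),\psi(t)\rangle$ and $\|\phi(y)\|\le1$. For every predictor $\mu$ that the learner returns, $c(\mu)$ and $\|\psi(\mu)\|^2$ are integrable under $\cP_X$.
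\end{assumption}

In regression we take $Y\in[-1,1]$. Squared error has $\phi(y)=y$ and $\psi(t)=-2t$. Absolute error, with predictions in $[-1,1]$, has $\phi(y)=\mathrm{sign}(y-\cdot)$ and $\psi=-\phi$ in $L^2$ of the uniform law on $[-1,1]$. In classification, any loss on a finite label set has this form, with $\phi(y)$ the indicator vector of $y$. Let $\nu$ be the uniform law on $[-1,1]$, or on the label set.

\begin{assumption}[Noisy responses or a random sample size]\label{as:rand}
One of the following holds.
\begin{itemize}
\item[(A)] The sample size $N$ is fixed, and $\cP(Y\in\cdot\mid X)\ge\gamma\,\nu(\cdot)$ for a known $\gamma\in(0,1/2]$. In this case put $v=\gamma N$.
\item[(B)] The distribution $\cP$ is arbitrary. The sample size $N$ is independent of the observations and has a known unimodal law with variance $v$ and $\max_n\bP(N=n)\le v^{-1/2}$.
\end{itemize}
\end{assumption}

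Case (B) includes Poisson sample sizes, uniform laws on consecutive integers and, with $v=0$, a fixed sample size. Neither case restricts the dimension or smoothness of the regression function, so that function need not be learnable.

\subsection{The Scale of a LOCO Interval}

Write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of Hilbert-valued functions in $L^2(\cP_X)$. Define
\[
\eta(x)=\bE[\phi(Y)\mid X=x],\qquad s_j=\|\psi(\mu_{\del j})-\psi(\mu)\|_2,\qquad u_j=\frac{\psi(\mu_{\del j})-\psi(\mu)}{s_j},
\]
with $u_j=0$ if $s_j=0$. Then $\|\eta\|_2\le1$ and
\begin{equation}\label{eq:linear}
\Delta_j=\int\big[c(\mu_{\del j})-c(\mu)\big]\,d\cP_X+s_j\langle\eta,u_j\rangle_2 .
\end{equation}
Only $\eta$ is unknown in \eqref{eq:linear}. We measure widths in units of $s_j$, which plays the role of the standard deviation $\sigma_j$ of the LOCO score at a test point. For example, with squared error and predictions in $[-1,1]$, we have $s_j=2\|\mu-\mu_{\del j}\|_2$, and $\sqrt{\gamma/3}\,s_j\le\sigma_j\le2s_j$ in case (A).

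\subsection{A Refitting Procedure}

Algorithm~\ref{algo} refits the learner on slightly reduced data sets and uses the omitted labels to correct a surrogate $\hat\eta$ for $\eta$. The surrogate need not be close to $\eta$. It only has to be accurate in the directions that the learner tends to output.

The algorithm combines progressive validation \citep{blum}, the iterative correction of a surrogate from private query release \citep{hardt,gupta}, and sample amplification \citep{axelrod}. The last of these was applied to estimation for arbitrary rules by \citet{feldmanB}.

\begin{algorithm}[ht]
\textbf{Input}: Training data, the learner, the fit on all the data, $\cP_X$, integers $q$ (odd) and $T$.
\begin{enumerate}
\item Index the observations in a uniformly random order. Put $b=qT$ and $\hat\eta=0$.
\item In case (A), draw $S$ uniformly from $\{0,\dots,T-1\}$ and draw \emph{decoys} $\tilde Z_1,\tilde Z_2,\dots$ i.i.d.\ from $\cP_X\otimes\nu$. In case (B), put $S=\lfloor N/b\rfloor \bmod T$.
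\item For $t=S,S-1,\dots,1$:
\begin{enumerate}
\item Refit on $Z_1,\dots,Z_{N-tb}$, adding $\tilde Z_1,\dots,\tilde Z_{tb}$ in case (A). Let $u'_1,\dots,u'_J$ be the directions of this refit.
\item Divide the next $b$ observations into $q$ groups of size $T$. Let $\hat m_j$ be the median of the group means of $\langle\phi(Y),u'_j(X)\rangle$.
\item Choose $j$ to maximize $|\hat m_j-\langle\hat\eta,u'_j\rangle_2|$, and add $(\hat m_j-\langle\hat\eta,u'_j\rangle_2)\,u'_j$ to $\hat\eta$.
\end{enumerate}
\end{enumerate}
\textbf{Output}: $\hat\Delta_1,\dots,\hat\Delta_J$, given by \eqref{eq:linear} for the original fit, with $\hat\eta$ in place of $\eta$.
\caption{LOCO Estimation for an Arbitrary Learner}\label{algo}
\end{algorithm}

\section{The Optimal Width of LOCO Confidence Intervals}\label{sec:theory}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $|\bC|$ for the length of an interval. Put
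\[
L=\log(2J),\qquad \rho=\left(\frac{L}{L+h+L^{1/2}v^{1/4}}\right)^{1/2}.
\]
Up to absolute constants, $\rho$ is the smallest of $1$, $\sqrt{L/h}$ and $L^{1/4}v^{-1/8}$.

\begin{definition}[Minimax half-width]
Let $\varepsilon^*$ be the infimum of all $\varepsilon$ with the following property. For every learner there is a procedure such that
\[
\bP\big(|\hat\Delta_j-\Delta_j|\le\varepsilon s_j\text{ for all }j\le J\big)\ge1-\alpha
\]
for every $\cP$ allowed by the given case of Assumption~\ref{as:rand}.
\end{definition}

\begin{theorem}[Minimax rate]\label{thm:main}
Consider regression with squared or absolute error, under either case of Assumption~\ref{as:rand}. For every $\alpha\in(0,1/2)$ there are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that
\[
c_\alpha\,\rho\le\varepsilon^*\le C_\alpha\,\rho .
\]
In particular, for one feature and no held-out data, $\varepsilon^*$ has order $\min\{1,(\gamma N)^{-1/8}\}$ in case (A). It has order $\min\{1,(\bE N)^{-1/8}\}$ for a Poisson sample size.
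\end{theorem}

The held-out sample and the training sample enter $\rho$ through the sum $h+L^{1/2}v^{1/4}$. In this sense the training labels are worth $L^{1/2}v^{1/4}$ test labels. Once $h$ exceeds that number, using them for inference improves the worst-case width by at most a constant factor. LOCO-MP extracts the value of $N$ test labels from the same data, so some restriction on the learner is necessary for its root-$N$ width.

\subsection{Coverage Guarantee}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:err} and~\ref{as:rand} hold, and let $\alpha\in(0,1)$. Put $q=2\lceil\log_2J\rceil+5$ and $T=\lfloor(\alpha\sqrt v/(2q))^{1/2}\rfloor$, and suppose that $T\ge1$. Then for every learner, the output of Algorithm~\ref{algo} satisfies
\[
\bP\left(|\hat\Delta_j-\Delta_j|\le\frac{21\,s_j}{\sqrt{\alpha T}}\ \text{ for all }j\le J\right)\ge1-\alpha .
\]
\end{theorem}

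The algorithm computes fewer than $T$ refits and validates them on at most $\sqrt v$ labels. One might expect a large gain from validating on all $N$ labels, as cross-validation does. The next theorem rules this out in the worst case.

\subsection{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Consider regression with squared or absolute error, either case of Assumption~\ref{as:rand}, and any $M\ge2$, $J\le M$ and $h\ge0$. There are a deterministic learner with predictions in $\{-1,1\}$ and a finite family of allowed distributions with a common $\cP_X$ such that the following holds. If intervals $\bC_1,\dots,\bC_J$ from any procedure cover $\Delta_1,\dots,\Delta_J$ simultaneously with probability at least $1-\alpha$ throughout the family, then under some member of the family
\[
\bP\big(\text{some $j$ has $s_j>0$ and }|\bC_j|\ge c_\delta\,\rho\,s_j\big)\ge1-2\alpha-\delta .
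\]
\end{theorem}

The lengths may depend on the data in any way, and computation is unlimited.

\begin{remark}[Absolute widths]
For squared error, rescaling the predictions in the proof gives a learner whose models all have mean square at most one, and for which the bound holds with $s_j$ of order one. Thus $\rho$ is also the minimax absolute half-width over such learners. Bounded mean square is the kind of condition that \citet{gan} place on predictions.
\end{remark}

\subsection{The Idea of the Construction}

This subsection is an informal guide, for $J=1$, $h=0$ and $v\asymp N$. Suppose that the data determine the regression function on a region of mass $1/k$ up to a choice between two equally likely candidates. A learner can put one candidate in $\mu$ and the other in $\mu_{\del1}$. Then $\Delta_1$ is uncertain by about $1/k\asymp s_1/\sqrt k$. To prove the theorem, we need such a region with $k\asymp N^{1/4}$ at each of about $\sqrt N$ consecutive sample sizes.

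The direct approach divides the domain into $k$ blocks and places a parity problem on each. A block is ambiguous when its number of observations is just below its dimension. That number fluctuates by $\sqrt{N/k}$, so some block is likely to be ambiguous only if $k\gtrsim N^{1/3}$. This gives $N^{-1/6}$.

We use exponentially many overlapping random blocks instead, each with a threshold that it reaches only rarely. About $k$ blocks have passed their thresholds at any time, and their margins are of order $k$, far below $\sqrt{N/k}$. Some block is then likely to be one observation short. Similar uses of many rare random constraints produce sets with large boundary in \citet{talagrand} and \citet{nazarov}.

Overlap creates two difficulties. First, so many codes together would determine the regression function. We therefore keep each code hidden until it is needed, by secret sharing in the low-order digits of the responses; \citet{shah} also hide information in such digits. Second, a block that has passed its threshold reveals part of the ambiguous block. Removing the overlap from the ambiguous block is not enough, because a subsample in which the first block has not yet passed would restore it. Our remedy is to lower every threshold whenever a block passes. A subsample that hides a passed block then also hides the ambiguous one.

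\section{Discussion}\label{sec:disc}

Stability is not needed for consistent LOCO inference without data splitting, provided that the covariate distribution is known and there is some noise in the responses or the sample size. Without stability, however, the minimax width is $N^{-1/8}$ rather than $N^{-1/2}$.

The result concerns the worst case. The hard learner is artificial and very large, and we have not optimized the constants in Theorem~\ref{thm:upper} or studied Algorithm~\ref{algo} empirically. Two cases remain open. First, the lower bound uses real-valued responses that carry many bits, so it does not settle the exponent for binary labels, although Theorem~\ref{thm:upper} applies there. Second, when predictions are uniformly bounded, the hard instances have small $s_j$. We therefore do not determine the minimax \emph{absolute} width for uniformly bounded losses.

\appendix
\section{Proofs}\label{sec:proof}

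\subsection{Proof of Theorem \ref{thm:lower}}

Let $\bF$ be the field with two elements, and regard vectors in $\bF^G$ as functions on $[G]$. The first lemma specifies what remains unknown about a secret vector after a set $R\subset[G]$ of points has been observed. The second shows that such a specification can be realized by labeled data.

\begin{lem}[Persistent ambiguity]\label{lem:gadget}
Let $r\ge1$, $k\ge2$ and $n_0\ge0$ be integers. For all sufficiently large $G$ there is a random family of subspaces $V(R)\subset\bF^G$ and sets $C(R)\subset[G]$, indexed by $R\subset[G]$, with the following properties.
\begin{enumerate}
\item[(a)] Every vector in $V(R)$ vanishes on $R$, and $R'\subset R$ implies $V(R)\subset V(R')$.
\item[(b)] If $C(R)\neq\emptyset$, then $|C(R)|\ge G/(5k)$. Moreover, the restriction $V(R)|_{C(R)}$ then has between $2$ and $2^r$ elements, and each nonzero one has at least $|C(R)|/3$ nonzero coordinates.
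\item[(c)] If $n_0\le|R|\le n_0+rk^2/2$, then $\bP(C(R)\ne\emptyset)\ge1/80$.
\item[(d)] If $R$ is as in (c), $R\subset R^+$ and $|R^+\setminus R|\le h\le rk^2/2$, then
\[
\bP\big(C(R)\neq\emptyset\text{ and }V(R^+)|_{C(R)}=\{0\}\big)\le\frac{6h}{rk}.
\]
\end{enumerate}
\end{lem}

\begin{lem}[Realization]\label{lem:share}
Fix subspaces $V(R)$ with property (a), and let $\xi$ be uniform on $\bF^G$. There are random messages $\omega(x)$, $x\in[G]$, in a finite alphabet depending only on $G$, such that $\omega(x)$ has first coordinate $\xi(x)$ and the following holds for every $R$. The coset $\xi+V(\emptyset)$ and the messages $(\omega(x))_{x\in R}$ together determine $\xi+V(R)$, and conditionally on them $\xi$ is uniform on $\xi+V(R)$.
\end{lem}

\paragraph{Parameters.} In case (B), set $\gamma=0$. Each observation will be \emph{clean} with probability $1-\gamma$, independently. In both cases the number $N'$ of clean training observations has variance at most $v$. Put
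\[
w=2\sqrt{v/\delta},\qquad n_0=\max\{0,\lceil\bE N'-w\rceil\},\qquad r=\lfloor\log_2(J+1)\rfloor .
\]
Let $D$ be the least integer with $(79/80)^D\le\delta/4$, and put
\[
k=\left\lceil\max\left\{2,\ 2\sqrt{w/r},\ \frac{24Dh}{\delta r}\right\}\right\rceil .
\]
By Chebyshev's inequality, $N'\in[n_0,n_0+rk^2/2]$ with probability at least $1-\delta/4$. Since $r$ has the same order as $L$, we have $k\le C_\delta\rho^{-2}$ for a constant $C_\delta$ depending only on $\delta$. It therefore suffices to prove the theorem with $c_\delta\rho$ replaced by $1/(27D\sqrt k)$.

\paragraph{The distributions.} Take $G$ large. Draw $D$ independent copies $(V_l,C_l,\xi_l,\omega_l)$, $l\in[D]$, of the objects in Lemmas~\ref{lem:gadget} and~\ref{lem:share}. Let $\Xi$ consist of the families $V_l,C_l$ and the cosets $\xi_l+V_l(\emptyset)$. It will be known to both the learner and the procedure.

The message alphabet is finite, so we can fix an injective map $\iota$ from $D$-tuples of messages into $[-1,1]$ such that $y(x)=\iota(\omega_1(x),\dots,\omega_D(x))$ always satisfies
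\begin{equation}\label{eq:label}
\Big|y(x)-\frac1D\sum_{l=1}^D(-1)^{\xi_l(x)}\Big|\le\frac1{12D}.
\end{equation}
To generate an observation, draw $x$ uniformly from $[G]$ and set its $j$th feature to $x+jG$ for each $j\in[M]$. Set $Y=y(x)$ if the observation is clean, and draw $Y$ from $\nu$ otherwise. This defines a prior on finitely many allowed distributions with a common $\cP_X$. If one feature is removed, the others still identify both $x$ and the missing index.

\paragraph{The learner.} Almost surely, the clean observations are exactly those whose response lies in the image of $\iota$. Let $R$ be the set of points $x$ of the clean training observations. If every $C_l(R)$ is empty, the learner predicts $1$ everywhere.

Otherwise let $l^*$ be the first index with $C=C_{l^*}(R)\neq\emptyset$. The learner decodes the messages and computes $\xi_{l^*}+V_{l^*}(R)$. It lists the distinct restrictions of this coset to $C$ in lexicographic order, and converts each restriction $z$ to the sign vector $(-1)^z$. Call the resulting \emph{candidates} $\chi_0,\dots,\chi_{Q-1}$. By (b), $2\le Q\le 2^r\le J+1$, and any two candidates differ on at least a third of $C$. On $C$, the learner predicts $\chi_j$ if feature $j\in[Q-1]$ is missing, and $\chi_0$ otherwise. Off $C$ it predicts $1$.

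\paragraph{Ambiguity is likely.} Let $R^+$ be $R$ together with the points of the clean held-out observations. Let $\mathcal G$ be the event that $l^*$ exists and $V_{l^*}(R^+)|_C\ne\{0\}$. The sets $R,R^+$ are independent of the $D$ copies. The event $\mathcal G$ can fail in four ways:
\begin{enumerate}
\item $N'$ lies outside $[n_0,n_0+rk^2/2]$.
\item $N'$ lies in this range, but two clean training observations have the same point.
\item $|R|$ lies in this range, but every $C_l(R)$ is empty.
\item $|R|$ lies in this range, but the event in (d) occurs for some copy.
\end{enumerate}
Each has probability at most $\delta/4$. This follows from Chebyshev's inequality for the first, from taking $G$ large for the second, from (c) and the choice of $D$ for the third, and from (d) and the choice of $k$ for the fourth. Hence some value of $\Xi$ has $\bP(\mathcal G\mid\Xi)\ge1-\delta$. Fix that value and condition the prior on it. The learner is now deterministic, and it was chosen without reference to any procedure.

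\paragraph{Different candidates give different targets.} Work on $\mathcal G$. Let $\kappa=2$ for squared error and $\kappa=1$ for absolute error. For $t\in\{-1,1\}$, the error $\err(y,t)$ equals $-\kappa yt$ plus a function of $y$ alone, and $\|\psi(1)-\psi(-1)\|=2\kappa$. Since $\nu$ has mean zero, for $j\in[Q-1]$,
\[
\Delta_j=\frac{\kappa(1-\gamma)}{G}\sum_{x\in C}y(x)\big(\chi_0(x)-\chi_j(x)\big),\qquad 0<s_j\le2\kappa\sqrt{|C|/G}.
\]
For $0\le a,j<Q$, define
\[
A=\frac{\kappa(1-\gamma)|C|}{DG},\qquad \tau_j(a)=\frac1{|C|}\sum_{x\in C}\chi_a(x)\big(\chi_0(x)-\chi_j(x)\big).
\]
Let $a^*$ be the index of the true candidate $(-1)^{\xi_{l^*}}|_C$. By \eqref{eq:label},
\begin{equation}\label{eq:target}
|\Delta_j-A\tau_j(a^*)-H_j|\le A/6,\qquad j\in[Q-1],
\end{equation}
where $H_j$ is a function of the data and of the secrets $\xi_l$, $l\neq l^*$. For $a\ne a'$,
\[
\big[\tau_{a'}(a)-\tau_{a'}(a')\big]-\big[\tau_a(a)-\tau_a(a')\big]=\frac1{|C|}\sum_{x\in C}\big(\chi_a(x)-\chi_{a'}(x)\big)^2\ge\frac43 .
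\]
As $\tau_0\equiv0$, it follows that
\begin{equation}\label{eq:sep}
\max_{j\in[Q-1]}|\tau_j(a)-\tau_j(a')|\ge2/3\qquad\text{whenever }a\ne a'.
\end{equation}

\paragraph{Short intervals fail half of the time.} Let $\mathcal S$ be the event that $|\bC_j|<s_j/(27D\sqrt k)$ for every $j$ with $s_j>0$. On $\mathcal G$ we have $k^{-1/2}\le\sqrt{5|C|/G}$. Since $1-\gamma\ge1/2$, on $\mathcal G\cap\mathcal S$ we obtain
\[
|\bC_j|<\frac{2\sqrt5}{27}\cdot\frac{\kappa|C|}{DG}\le\frac A3,\qquad j\in[Q-1].
\]
Call an index $a$ \emph{compatible} if $A\tau_j(a)+H_j$ is within $A/6$ of $\bC_j$ for every $j\in[Q-1]$. By \eqref{eq:sep}, at most one index is compatible. By \eqref{eq:target}, simultaneous coverage requires $a^*$ to be compatible.

Now condition on all labeled data, on the procedure's own randomness and on the secrets $\xi_l$, $l\ne l^*$. These determine $\mathcal G$, $\mathcal S$ and the compatible index. The labeled data depend on copy $l^*$ only through its messages on $R^+$, and the copies are independent. By Lemma~\ref{lem:share}, $\xi_{l^*}$ is uniform on a coset of $V_{l^*}(R^+)$. On $\mathcal G$, the index $a^*$ is therefore uniform over at least two values. Coverage thus fails with conditional probability at least $1/2$ on $\mathcal G\cap\mathcal S$.

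Averaging over the prior gives $\bP(\mathcal G\cap\mathcal S)\le2\alpha$, so $\bP(\mathcal S^c)\ge1-2\alpha-\delta$. The last inequality must then hold for some distribution in the support of the prior. \qed

\medskip
For the remark after Theorem~\ref{thm:lower}, predict $\sqrt{G/|C|}\,\chi_j$ in place of $\chi_j$ on $C$, and $0$ elsewhere. Every model then has mean square at most one. Both $\Delta_j$ and $s_j$ are multiplied by the observable factor $\sqrt{G/|C|}$, and $s_j^2\ge16/3$ for $j\in[Q-1]$. For the matching upper bound, note that $s_j\le4$ for every such learner.

\subsection{Proof of Lemma \ref{lem:gadget}}

\paragraph{Blocks.} Put
\[
\beta=1+\frac{e^{1/(rk)}-1}{k}\le\exp\Big(\frac2{rk^2}\Big),\qquad d_{\max}=n_0+rk^2+r(k+1).
\]
Let the thresholds $d_i$ be the points, counted with multiplicity, of a Poisson process on the integers $d\le d_{\max}$ with
\[
\bE\,\#\{i:d_i\le d\}=\frac{k}{16}\,\beta^{-n_0}e^{d/(rk)} .
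\]
There are finitely many of them. Independently for each $i$, let the block $B_i\subset[G]$ contain each point independently with probability $1/k$. Let $\theta_i(x)$, $x\in[G]$, be independent infinite sequences of fair bits. For $p\in\bF^m$, write $p\cdot\theta_i(x)$ for the inner product of $p$ with the first $m$ bits.

For $R\subset[G]$, define
\[
t_i(R)=d_i-|R\cap B_i|,\qquad K(R)=\min\big\{a\in\{0,1,\dots\}:\ \#\{i:t_i(R)\le ra\}\le a\big\},
\]
and let $f_i(R)=t_i(R)-rK(R)$. Call block $i$ \emph{revealed} if $f_i(R)\le0$ and \emph{pending} if $1\le f_i(R)\le r$.

Exactly $K(R)$ blocks are revealed. Indeed, at most $K(R)$ are revealed by definition. If $K(R)\ge1$, minimality shows that at least $K(R)$ blocks have $t_i(R)\le r(K(R)-1)$.

\paragraph{Subspaces.} Let $U(R)$ be the union of the revealed blocks. For a pending block $i$, put
\[
m_i(R)=\big|(R\cap B_i)\setminus U(R)\big|+f_i(R).
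\]
Let $V(R)$ be the space of all $z\in\bF^G$ such that
\begin{itemize}
\item $z$ vanishes on $R\cup U(R)$, and
\item for each pending block $i$ there is $p\in\bF^{m_i(R)}$ with $z(x)=p\cdot\theta_i(x)$ for all $x\in B_i\setminus U(R)$.
\end{itemize}

\paragraph{Proof of (a).} Let $R'\subset R$ and $z\in V(R)$. Since $t_i(R)\le t_i(R')$ for all $i$, we have $K(R)\ge K(R')$, and every block revealed for $R'$ is revealed for $R$. Thus $z$ vanishes on $R'\cup U(R')$. Now let $i$ be pending for $R'$.

If $K(R)>K(R')$, then $f_i(R)\le f_i(R')-r\le0$. Block $i$ is revealed for $R$, so $z$ vanishes on $B_i$, and $p=0$ represents $z$ on $B_i\setminus U(R')$.

If $K(R)=K(R')$, the two collections of revealed blocks are nested and have the same size, so they coincide. Hence $U(R)=U(R')$ and block $i$ is pending for $R$. Moreover,
\[
m_i(R)-m_i(R')=\big|((R\setminus R')\cap B_i)\setminus U(R)\big|-\big|(R\setminus R')\cap B_i\big|\le0 .
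\]
The vector $p$ that represents $z$ for $R$, padded with zeros, therefore represents it for $R'$. In both cases the condition for block $i$ holds, so $z\in V(R')$.

\paragraph{The sets $C(R)$ and proof of (b).} Call $R$ \emph{good} if the following three conditions hold.
\begin{enumerate}
\item[(i)] $K(R)\le k$, and exactly one block $i$ is pending. Write $C=B_i\setminus U(R)$.
\item[(ii)] The space $\mathcal W(R)=\{p\in\bF^{m_i(R)}:p\cdot\theta_i(x)=0\text{ for all }x\in R\cap C\}$ has dimension $f_i(R)$.
\item[(iii)] $|C|\ge G/(5k)$, and each nonzero $p\in\mathcal W(R)$ has $p\cdot\theta_i(x)=1$ for at least $|C|/3$ points $x\in C$.
\end{enumerate}
Set $C(R)=C$ if $R$ is good, and $C(R)=\emptyset$ otherwise. Under (i) there is only one pending constraint, so
\begin{equation}\label{eq:restrict}
V(R)|_C=\big\{(p\cdot\theta_i(x))_{x\in C}:\ p\in\mathcal W(R)\big\}.
\end{equation}
By (iii), distinct $p$ give distinct vectors. Since $1\le f_i(R)\le r$, property (b) follows.

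\paragraph{Proof of (c).} We use the fact that a Poisson process with exponential intensity keeps its shape under independent random shifts \citep[cf.][]{ruzmaikina}. Fix $R$ with $|R|=n\le n_0+rk^2$. The counts $|R\cap B_i|$ are independent Binomial$(n,1/k)$ variables, and $\bE\exp(|R\cap B_i|/(rk))=\beta^n$. The values $t_i(R)$ thus form a Poisson process, and for every integer $s\le r(k+1)$,
\begin{equation}\label{eq:intensity}
\Lambda_n(s):=\bE\,\#\{i:t_i(R)\le s\}=\frac k{16}\,\beta^{\,n-n_0}e^{s/(rk)} .
\end{equation}
The truncation at $d_{\max}$ plays no role here, because $s+n\le d_{\max}$.

Now let $n_0\le n\le n_0+rk^2/2$. Then $1\le\beta^{n-n_0}\le e$. Since $e^2<8$ and $1/k\le e^{1/k}-1\le2/k$, for integers $0\le a\le k$ we have
\begin{equation}\label{eq:bounds}
\frac k{16}\le\Lambda_n(ra)\le\frac k2,\qquad \frac1{16}\le\Lambda_n(ra+r)-\Lambda_n(ra)\le1 .
\end{equation}
By Markov's inequality, with probability at least $1/2$ no more than $k$ blocks have $t_i(R)\le rk$. In that case $K(R)\le k$.

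The event $\{K(R)=a\}$ is determined by the blocks with $t_i(R)\le ra$, and the remaining blocks form an independent Poisson process. Given $K(R)=a\le k$, the number of pending blocks is therefore Poisson with mean in $[1/16,1]$. It equals one with probability at least $e^{-1/16}/16>1/18$. So (i) has probability at least $1/36$.

Condition on the thresholds and on all the sets $R\cap B_i$, and suppose that (i) holds. These determine $R\cap C$. Write $n_1=|R\cap C|$. The equations defining $\mathcal W(R)$ are $n_1$ independent uniform vectors in dimension $n_1+f_i(R)$. They are linearly dependent with probability at most
\[
\sum_{j=0}^{n_1-1}2^{\,j-n_1-f_i(R)}\le\frac12 .
\]
Hence (ii) has conditional probability at least $1/2$.

Condition also on these equations, and suppose that (ii) holds. Points outside $R$ belong to $C$ independently, each with probability
\[
\frac1k\Big(1-\frac1k\Big)^{K(R)}\ge\frac1{4k}.
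\]
For each of the fewer than $2^r$ nonzero vectors $p\in\mathcal W(R)$, the bits $p\cdot\theta_i(x)$, $x\notin R$, are independent and fair, and they are independent of $C$. By Chebyshev's inequality, (iii) holds with conditional probability tending to one as $G\to\infty$, uniformly in $R$ and in the conditioning. Thus $R$ is good with probability at least $1/72-o(1)$, which exceeds $1/80$ for large $G$.

\paragraph{Proof of (d).} Write $n=|R|$ and $n^+=|R^+|$, and condition on $K(R)=a\le k$. Say that block $i$ \emph{crosses} $s$ if $t_i(R)>s\ge t_i(R^+)$. For $s\in\{ra,ra+r\}$, crossing blocks have $t_i(R)>ra$, so the conditioning does not affect them. By \eqref{eq:intensity}, their expected number is
\[
\Lambda_{n^+}(s)-\Lambda_n(s)\le\Lambda_n(s)(\beta^h-1)\le\Lambda_n(s)\,\frac{4h}{rk^2}.
\]
By \eqref{eq:bounds}, $\Lambda_n(ra)+\Lambda_n(ra+r)\le k+1\le3k/2$. So the probability that some block crosses either level is at most $6h/(rk)$.

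Suppose that $R$ is good and that no block crosses either level. Then $K(R^+)=K(R)$, and $R^+$ has the same revealed blocks and the same single pending block $i$ as $R$. Thus \eqref{eq:restrict} holds for $R^+$ with the same set $C$. Counting equations gives $\dim\mathcal W(R^+)\ge f_i(R^+)\ge1$. Since $m_i(R^+)\le m_i(R)$, padding with zeros embeds $\mathcal W(R^+)$ in $\mathcal W(R)$. By (iii), a nonzero element of $\mathcal W(R^+)$ gives a nonzero vector on $C$. Hence $V(R^+)|_C\ne\{0\}$. \qed

\subsection{Proof of Lemma \ref{lem:share}}

We apply additive secret sharing to every subset, as in \citet{ito}. For each nonempty $E\subset[G]$, fix a linear map $\pi_E:\bF^G\to\bF^G$ with kernel $V(E)$. Given $\xi$, and independently over $E$, draw shares $(z_{E,x})_{x\in E}$ in $\bF^G$ uniformly subject to $\sum_{x\in E}z_{E,x}=\pi_E\xi$. Put
\[
\omega(x)=\big(\xi(x),(z_{E,x})_{E\ni x}\big).
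\]
The claim is immediate for $R=\emptyset$, so let $R\ne\emptyset$. The messages on $R$ determine $\pi_R\xi$, and hence $\xi+V(R)$.

It remains to show that the likelihood of the observed quantities is constant on each coset of $V(R)$. If $E\not\subset R$, the observed shares for $E$ are independent and uniform, whatever $\xi$ is. If $E\subset R$, their law depends only on $\pi_E\xi$, which is constant on the coset because $V(R)\subset V(E)$. By (a), $\xi|_R$ and $\xi+V(\emptyset)$ are also constant on the coset. Bayes' rule completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that the learner ignores the order of its input, by treating a random shuffle as part of each run. The original fit is such a run, because the data are i.i.d.\ and step 1 reindexes them by an independent random permutation.

\paragraph{One batch.} We use the standard median-of-means argument \citep[see][]{lugosi}. Fix $u_1,\dots,u_J$ of norm at most one, and compute $\hat m_j$ from $q$ groups of $n$ fresh observations each. Put $\zeta=\max_j|\hat m_j-\langle\eta,u_j\rangle_2|$. Each group mean is unbiased with variance at most $1/n$. The median can be off by more than $\sqrt s$ only if at least half of the group means are. Since $J\le2^{q/2}$ and $q\ge4$, for $s\ge8/n$ we get
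\[
\bP(\zeta^2>s)\le J\,2^q(ns)^{-q/2}\le\Big(\frac8{ns}\Big)^2 .
\]
Integrating over $s$ gives
\begin{equation}\label{eq:mom}
\bE\zeta^2\le16/n .
\end{equation}

\paragraph{A sequence of updates.} Consider $T$ consecutive updates as in step 3, numbered $i=0,\dots,T-1$ and started from $\hat\eta_0=0$. Suppose that each batch consists of i.i.d.\ draws from $\cP$ that are independent of the fit being evaluated. Let $u_{ij}$ be the directions of fit $i$, let $\zeta_i$ be its batch error, and put $e_i=\max_j|\langle\eta-\hat\eta_i,u_{ij}\rangle_2|$.

For the selected feature, let $\hat g_i$ be the estimated residual and $g_i$ the true one. Then
\[
\|\eta-\hat\eta_{i+1}\|_2^2\le\|\eta-\hat\eta_i\|_2^2-2\hat g_ig_i+\hat g_i^2\le\|\eta-\hat\eta_i\|_2^2-g_i^2+\zeta_i^2 .
\]
Summing gives $\sum_ig_i^2\le1+\sum_i\zeta_i^2$. The selection rule gives $e_i\le|g_i|+2\zeta_i$, so $e_i^2\le3g_i^2+6\zeta_i^2$. Applying \eqref{eq:mom} with $n=T$,
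\begin{equation}\label{eq:regret}
\sum_{i=0}^{T-1}\bE e_i^2\le3+9\sum_{i=0}^{T-1}\bE\zeta_i^2\le147 .
\end{equation}

Let $e=\max_j|\langle\eta-\hat\eta,u_j\rangle_2|$ be the final error of Algorithm~\ref{algo}, and put $\varepsilon=21/\sqrt{\alpha T}$. By \eqref{eq:linear}, it suffices to show that $\bP(e>\varepsilon)\le\alpha$. Write $W=Tb$, so that $W\le\alpha\sqrt v/2$.

\paragraph{Case (A).} Consider a reference sequence in which fit $i$ is trained on $Z_1,\dots,Z_{N-(T-i)b}$ and the first $(T-i)b$ decoys, and is evaluated on the next $b$ observations. It satisfies \eqref{eq:regret}.

Fix $S$. Fits $0,\dots,S$ of the reference sequence share a base set of $n=N-Sb$ points, of which $f=(T-S)b\le W$ are decoys. The $S$ refits in Algorithm~\ref{algo} and the original fit share a base set of $n$ genuine observations. The errors $e_S$ and $e$ are produced from these two base sets by the same randomized operation. Their laws therefore differ by at most the total variation distance between the shuffled base sets.

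Let $\lambda$ be the density of $\cP_X\otimes\nu$ with respect to $\cP$. By Assumption~\ref{as:rand}(A), $\lambda\le1/\gamma$, so $\bE_{\cP}\lambda^2\le1/\gamma$. The shuffled base set with decoys has density $\Gamma=\bE_I\prod_{i\in I}\lambda(Z_i)$ with respect to $\cP^{\otimes n}$, where $I$ is a uniform $f$-subset of $[n]$. If $I'$ is an independent copy of $I$, then
\[
\bE\Gamma^2\le\bE\Big(1+\frac1\gamma\Big)^{|I\cap I'|}\le\sum_{i=0}^f\binom fi\Big(\frac f{\gamma n}\Big)^i\le\exp\Big(\frac{f^2}{\gamma n}\Big)\le e^{\alpha^2/2}\le1+\alpha^2,
\]
where we used $n\ge N-W\ge N/2$. The total variation distance is thus at most $\frac12(\bE\Gamma^2-1)^{1/2}\le\alpha/2$. Averaging over $S$ gives
\[
\bP(e>\varepsilon)\le\frac\alpha2+\frac1T\sum_{i=0}^{T-1}\bP(e_i>\varepsilon)\le\frac\alpha2+\frac{147}{T\varepsilon^2}\le\alpha .
\]

\paragraph{Case (B).} Put $p_n=\bP(N=n)$, and let $\mathcal R(n)$ be the value of $\bE e^2$ when the algorithm is run at sample size $n$. Fix integers $a\ge0$ and $0\le d<b$. At each of the sample sizes $aW+d+ib$, $0\le i<T$, the algorithm starts from the first $aW+d$ observations and makes $i$ updates. Its errors at these sizes are therefore distributed as $e_0,\dots,e_{T-1}$ in a single sequence. By \eqref{eq:regret}, the sum of $\mathcal R(n)$ over $I_a=\{aW,\dots,aW+W-1\}$ is at most $147b$.

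The maximum of $p_n$ on $I_a$ is at most its average on $I_a$ plus its variation on $I_a$. By unimodality, the total variation of the sequence $(p_n)$ is at most $2\max_np_n\le2v^{-1/2}$. Hence
\[
\bE e^2\le147b\sum_{a\ge0}\max_{n\in I_a}p_n\le147b\Big(\frac1W+\frac2{\sqrt v}\Big)\le\frac{294}T .
\]
Markov's inequality gives $\bP(e>\varepsilon)\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For the upper bound, use the best of three procedures.
\begin{enumerate}
\item Taking $\hat\eta=0$ in \eqref{eq:linear} gives $\varepsilon=1$.
\item If $h\ge q$, median-of-means on the held-out sample gives $\varepsilon=4(\alpha\lfloor h/q\rfloor)^{-1/2}$, by \eqref{eq:mom}.
\item If $T\ge1$, Theorem~\ref{thm:upper} gives $\varepsilon=21(\alpha T)^{-1/2}$.
\end{enumerate}
Since $q$ has the same order as $L$, the last two bounds have orders $\sqrt{L/h}$ and $L^{1/4}v^{-1/8}$. When either procedure is unavailable, its rate exceeds a positive constant depending only on $\alpha$, and the first procedure suffices. Hence $\varepsilon^*\le C_\alpha\rho$.

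For the lower bound, apply Theorem~\ref{thm:lower} with $\delta=(1-2\alpha)/2$ to the intervals $\hat\Delta_j\pm\varepsilon s_j$. With positive probability, some $j$ has $s_j>0$ and $2\varepsilon s_j\ge c_\delta\rho s_j$. Therefore $\varepsilon\ge c_\delta\rho/2$. \qed

\end{document}
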